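# Constant-Factor Agnostic Learning on the Hypercube

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time algorithm that agnostically learns halfspaces under the uniform distribution on $\{\pm1\}^d$ to error $O(\mathrm{opt})+\varepsilon$. To our knowledge, the best previous polynomial-time guarantee was $O(\mathrm{opt}^{1/25})+\varepsilon$. Our algorithm outputs one predictor that is within an absolute constant factor of the best monotone single-index model, for every bounded monotone loss at once. A variant handles real-valued labels and the squared loss. This answers a question of Chandrasekaran, Klivans, Stavropoulos and Vasilyan about activations other than the sign.

The guarantee for all monotone losses uses a multiplicative form of Loss Outcome Indistinguishability. The test that a halfspace induces splits into a linear function and a function of logarithmically many directions. We find those directions by a local search whose main step is learning to predict noise added to the data.

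## 1 Introduction

Halfspaces are the standard test case for learning with noise. In the agnostic model, a learner receives samples $(x,y^*)$ with arbitrary labels, and $\mathrm{opt}$ is the error of the best halfspace. The goal is a classifier $h$ with
$$\Pr[h(x)\ne y^*]\le C\cdot\mathrm{opt}+\varepsilon .$$
The factor $C=1$ is believed to require superpolynomial time, even under the simplest marginals [KKMS08]. A constant $C$ is achievable in polynomial time under Gaussian and log-concave marginals [ABL17, DKS18, Zhe26].

Those algorithms rely on *anti-concentration*: a thin slab around a hyperplane has little mass. This fails on the Boolean hypercube. A hyperplane can contain half the cube, and the labels of those points can be decided by weights on a much smaller scale. The first polynomial-time algorithm with error polynomial in $\mathrm{opt}$ is due to Chandrasekaran, Klivans, Stavropoulos and Vasilyan [CKSV25]. It has error $O(\mathrm{opt}^{1/25})+\varepsilon$. This leaves open whether a constant factor is possible on the cube. They also ask whether robust learning on the cube extends to other activations.

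Our guarantee for all monotone losses adapts the *Loss Outcome Indistinguishability* (Loss OI) framework of Gopalan, Hu, Kim, Reingold and Wieder [GHK+23]. A predictor $p$ defines a simulated world, with labels $\tilde y\sim\mathrm{Ber}(p(x))$, in which acting on $p$ is optimal for every loss. The optimality transfers to the real labels if certain tests cannot tell the two worlds apart. For generalized linear models, they observe that each test is the *sum* of a linear function of $x$ and a function of the prediction. Multiaccuracy handles the first term and calibration the second. We show that the transfer has a version that applies to the zero-one loss on the cube, at the price of a constant factor. The test in our weak learner is a similar sum.

### 1.1 Our Contributions

A distribution on $\{\pm1\}^d$ is *$\kappa$-smooth* if every point has probability at most $\kappa 2^{-d}$. The uniform distribution has $\kappa=1$. In the following theorems the marginal of $x$ is $\kappa$-smooth and $C$ is an absolute constant. Each algorithm uses time and samples $\mathrm{poly}(d,\kappa,1/\varepsilon,\log(1/\delta))$ and succeeds with probability $1-\delta$.

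**Theorem 1 (Halfspaces).** *For binary labels, there is an algorithm that outputs a classifier with error at most $C\cdot\mathrm{opt}+\varepsilon$.*

The table compares guarantees under the uniform distribution.

| Error | Time | Reference |
|---|---|---|
| $\mathrm{opt}+\varepsilon$ | $d^{\tilde O(1/\varepsilon^2)}$ | [KKMS08, DGJ+10] |
| $\mathrm{opt}^{\Omega(1)}+\varepsilon$ | $\mathrm{poly}(d)\,2^{\mathrm{poly}(1/\varepsilon)}$ | [OS11] |
| $2^{-\Omega(\log^{1/3}(1/\mathrm{opt}))}+\varepsilon$ | $\mathrm{poly}(d)\,2^{O(\log^3(1/\varepsilon))}$ | [DDFS14] |
| $O(\mathrm{opt}^{1/25})+\varepsilon$ | $\mathrm{poly}(d,1/\varepsilon)$ | [CKSV25] |
| $O(\mathrm{opt})+\varepsilon$ | $\mathrm{poly}(d,1/\varepsilon)$ | Theorem 1 |

**All monotone losses.** An *index model* is a function $h(x)=\sigma(w\cdot x)$ with $\sigma$ nondecreasing. We assume no bound on $w$ and no continuity of $\sigma$. A *monotone loss* takes values in $[0,1]$, with $\ell(1,\cdot)$ nonincreasing and $\ell(0,\cdot)$ nondecreasing. Let $k_\ell(v)$ be the optimal action for a $\mathrm{Ber}(v)$ label.

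**Theorem 2 (Constant-factor omniprediction).** *For binary labels, there is an algorithm that outputs $p:\{\pm1\}^d\to[0,1]$ such that, for every monotone loss $\ell$ and every index model $h$,*
$$\mathbf E[\ell(y^*,k_\ell(p(x)))]\le C\cdot\mathbf E[\ell(y^*,h(x))]+\varepsilon .$$

**All monotone activations.** The next result answers the question of [CKSV25] for bounded labels and every monotone activation, known or unknown.

**Theorem 3 (Real labels).** *For labels in $[0,1]$ and $q\in\{1,2\}$, there is an algorithm that outputs $p$ such that, for every index model $h$,*
$$\mathbf E|y^*-p(x)|^q\le C\cdot\mathbf E|y^*-h(x)|^q+\varepsilon .$$

**Perspective.** Multiaccuracy for the coordinates amounts to matching Chow parameters. That alone cannot give error polynomial in $\mathrm{opt}$ [DDFS14]. Our analysis shows what has to be added: a calibration condition along $O(\log(d\kappa/\varepsilon))$ directions at a time.

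Our hypotheses are improper, and we handle label noise only. The learner of [CKSV25] is proper and also tolerates corrupted features. Our constant $C$ and the exponent of our running time are large, and we have not optimized them.

**Structure of this manuscript.** Section 2 outlines the argument and discusses related work. Section 3 gives background. Section 4 develops multiplicative Loss OI. Section 5 proves the structural results, and Section 6 gives the algorithms. Two routine proofs are in Appendix A.

## 2 Technical Overview

### 2.1 Approximate omniprediction from indistinguishability

Loss OI for the zero-one loss would give error $\mathrm{opt}+\varepsilon$, so we must ask for less. We only require the real and simulated losses to be comparable up to a constant, and only in the direction the proof uses.

Fix a level set $\{p=v\}$. Reweight its examples by $|y^*-v|$ and relabel them by $\mathrm{sign}(y^*-v)$. In the simulated world the new label is a fair coin, so every halfspace has error $1/2$. Call the level set *hard* if, in the real world, every halfspace has error at least a small constant $c$. We show that hard level sets give Theorems 2 and 3.

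To make the level sets hard, we need a weak learner that finds some correlation whenever a halfspace has error at most $c$. It must work under the reweighted marginal $U$. All we know about $U$ is that it is $e^L$-smooth, with $L=O(\log(d\kappa/\varepsilon))$. We can afford time $\mathrm{poly}(d)\,e^{O(L)}$.

### 2.2 Splitting the test

Let the good halfspace be $\mathrm{sign}(f)$. The affine function $f$ is the natural test. It fails when $f$ is nearly zero on most of $U$, because a few mislabeled points can then cancel its correlation with the label.

We show that this failure is confined to a subspace $V$ of dimension $O(L)$, which we call a *core*. Write $f=f_V+u\cdot x$ with $u\perp V$. The core has the property that $|f|$ is at least a constant times $\|u\|$ with constant probability. Scaling so that $\|u\|=1$, the test
$$\mathrm{clip}(f_V(x))+u\cdot x$$
then has constant correlation with the label. As in [GHK+23], the test is a sum, so its terms can be checked separately. The second is a multiaccuracy test. The first is a calibration test for the projection onto $V$, and there are essentially $e^{O(L)}$ of these.

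### 2.3 Algorithms for finding a core

We maintain a list of affine functions that are nearly zero on most of $U$, and we greedily increase the volume spanned by their gradients. A small-ball estimate keeps the list at length $O(L)$. Each step doubles the volume, so exponentially large weights cost only polynomially many steps.

The difficulty is to find the next function. Fourth moments locate its new direction within a subspace of dimension $O(L^4)$, which is too large to search exhaustively. To shrink it, we add noise: let $z=x+\zeta$ with $\zeta$ uniform on the cube. If $u\cdot x$ is nearly determined on most of $U$, then $u\cdot\zeta$ can be predicted from $z$. Smoothness allows this in only $O(L)$ directions. Polynomials of degree $O(\sqrt L)$ suffice for the prediction, and in $O(L^4)$ variables they form a space of dimension $e^{O(L)}$. Least squares therefore reveals the directions.

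### 2.4 Related Work and Discussion

Outcome indistinguishability is due to [DKR+21], multicalibration and multiaccuracy to [HKRR18], and omniprediction to [GKR+22]. Section 4 adapts the decision OI and hypothesis OI of [GHK+23]. Reweighting by residuals is the hard-core construction [Imp95], whose links to calibration are developed in [CDV24, CGKR25]. Our outer loop is a multicalibration-style boosting procedure; see [NR23] for statistics other than the mean. Theorem 1 alone also follows from our weak learner by smooth boosting [Ser03].

Gollakota, Gopalan, Klivans and Stavropoulos [GGKS23] used calibrated multiaccuracy to learn Lipschitz single-index models. Their error is of order $\sqrt{\mathrm{opt}}$ times a norm bound. A constant factor for monotone links is known under Gaussian marginals [WZDD25]. Diakonikolas, Kane and Ma [DKM26] develop weak partial learners under log-concave distributions. For halfspaces, their fully polynomial partial learner loses polylogarithmic factors.

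Several of our tools have precedents.

- Lemma 5.3 is in the spirit of the lemmas of Odlyzko [Odl88] and Chang [Cha02].
- The volume argument resembles the computation of barycentric spanners [AK08]. It takes the place of outlier removal [BFKV98] and Forster transforms [DKT21].
- Dimension reduction by low-degree moment tensors appears in [DKK+21].
- Noise prediction is denoising score matching [Vin11], and [ZCL+22] use second moments of a score to find informative subspaces.

The main new ingredient is the core, together with the algorithm that finds it in time $\mathrm{poly}(d)\,e^{O(L)}$. We leave open whether a proper learner can achieve a constant factor, and whether the factor can be brought arbitrarily close to $1$.

## 3 Preliminaries

**Predictors and losses.** A predictor is a function $p:\{\pm1\}^d\to[0,1]$. Given $x$, the simulated label is $\tilde y\sim\mathrm{Ber}(p(x))$. A monotone loss is defined on $\{0,1\}\times\mathcal T$ for some action set $\mathcal T\subseteq\mathbb R$, and it is applied to hypotheses with values in $\mathcal T$. We write $\ell(v,t)=v\,\ell(1,t)+(1-v)\,\ell(0,t)$ and assume that a minimizer $k_\ell(v)$ exists.

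**Halfspaces.** For $f(x)=w\cdot x+b$, write $\nabla f=w$ and $\|f\|=\|(w,b)\|$. Unsubscripted vector norms are Euclidean, and $\Pi_E$ is the orthogonal projection onto $E$. A halfspace is a function $\mathrm{sign}(f)$; constants are included. For an index model $h$, every set $\{h\ge t\}$ is the positive side of a halfspace on the cube.

Every halfspace on the cube has a representation with integer coefficients, $\|f\|\le B:=(d+1)^{O(d)}$, and $|f(x)|\ge1$ for all $x$ [MTT61]. We write $\mathrm{clip}_K$ for truncation to $[-K,K]$. We will use the inequality $(|t|-b)_+\le t^2/(4b)$ for $b>0$.

**Concentration.** We use the following case of [RV13, Theorem 2.1 and Corollary 2.4].

**Fact 3.1.** *There is an absolute constant $c_0>0$ with the following property. Let $X\in[-2,2]^d$ have independent coordinates of mean $0$ and variance $1$, and let $E$ be a subspace of dimension $k$. For all $t>0$ and $b\in\mathbb R^d$,*
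$$\Pr\big[\|\Pi_EX\|>\sqrt k+t\big]\le2e^{-c_0t^2},\qquad \Pr\big[\|\Pi_EX-b\|<\sqrt k/2\big]\le2e^{-c_0k}.$$

**Smooth distributions.** Let $\nu$ be uniform on the cube. Throughout, $U$ is an $e^L$-smooth distribution from which we can sample, with $L\ge1$ known. For a function $F$ we write $\|F\|_r=(\mathbf E_U|F|^r)^{1/r}$ and
$$\tau(F)=\mathbf E_U\min(|F(x)|,1).$$
The functional $\tau$ is subadditive, and $\tau(F)\le\|F\|_1$.

An algorithm is *efficient* if it runs in time $\mathrm{poly}(d,e^L,\log(1/\delta))$ and meets its specification with probability $1-\delta$. When a lemma has constant parameters, the polynomial and the $O(\cdot)$ terms may depend on them. All such parameters are eventually set to absolute constants. Subroutines use fresh samples and are called polynomially often, so we suppress the union bounds over their failures.

Spectral computations are needed only to inverse-polynomial accuracy, so all subspaces can be given rational bases. The functions stored by the local search are explicitly rounded, so bit lengths stay polynomial.

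**Lemma 3.2.**

1. *For a polynomial $P$ of degree at most $k$ and $r\ge1$, we have $\|P\|_r\le e\,(r+L)^{k/2}(\mathbf E_\nu P^2)^{1/2}$.*
2. *For every $k$, we have $\sum_{|S|=k}\big(\mathbf E_U\prod_{i\in S}x_i\big)^2\le e^2(L+1)^k$.*
3. *One can efficiently find a subspace $V_0$ of dimension $O(L)$ such that $\|u\cdot x\|_2\le2\|u\|$ for all $u\perp V_0$.*

**Lemma 3.3 (Covers).** *Fix constants $K\ge1$ and $\beta\in(0,1]$. There is a nondecreasing step function $\psi:\mathbb R\to[-K,K]$, with $O(1)$ values and $|\psi-\mathrm{clip}_K|\le\beta/2$, for which the following holds.*

*Given a subspace $V$ of dimension $O(L)$, one can efficiently list affine functions with gradients in $V$ and coefficients in $[-B,B]$. For every affine $f$ with $\nabla f\in V$ and $\|f\|\le B$, the list contains an $f'$ with $\|\psi(f')-\mathrm{clip}_K(f)\|_2\le\beta$.*

Both proofs are in Appendix A. From now on, $V_0$ denotes the subspace from Lemma 3.2.

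## 4 Multiplicative Loss OI

We begin with binary labels.

**Definition 4.1.** A predictor $p$ is *$(C,\varepsilon)$-decision OI* if, for every monotone loss $\ell$,
$$\mathbf E[\ell(y^*,k_\ell(p(x)))]\le C\,\mathbf E[\ell(\tilde y,k_\ell(p(x)))]+\varepsilon .$$
It is *$(C,\varepsilon)$-hypothesis OI* if, for every monotone loss $\ell$ and index model $h$, there is a function $h':\{\pm1\}^d\to\mathcal T$ with
$$\mathbf E[\ell(\tilde y,h'(x))]\le C\,\mathbf E[\ell(y^*,h(x))]+\varepsilon .$$

We may allow an arbitrary $h'$ because, in the simulated world, $k_\ell\circ p$ is optimal among all functions.

**Lemma 4.2.** *If $p$ is $(C_1,\varepsilon)$-decision OI and $(C_2,\varepsilon)$-hypothesis OI, then for every monotone loss $\ell$ and index model $h$,*
$$\mathbf E[\ell(y^*,k_\ell(p(x)))]\le C_1C_2\,\mathbf E[\ell(y^*,h(x))]+(C_1+1)\varepsilon .$$

*Proof.* By the definition of $k_\ell$, we have $\mathbf E[\ell(\tilde y,k_\ell(p(x)))]\le\mathbf E[\ell(\tilde y,h'(x))]$. Chain this between the two inequalities of Definition 4.1. ∎

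### 4.1 Loss OI from hard level sets

**Definition 4.3.** Let $y^*\in[0,1]$ and $q\in\{1,2\}$. The *weight* of a level $v$ of $p$ is
$$\omega_v=\mathbf E\big[|y^*-v|^q\,\mathbf 1\{p(x)=v\}\big].$$
If $\omega_v>0$, the *residual distribution* $R_v$ is the law of $(x,\mathrm{sign}(y^*-v))$ when the data are reweighted by $|y^*-v|^q\mathbf 1\{p(x)=v\}/\omega_v$.

The level is *$c$-hard* if $\omega_v>0$ and every halfspace has error at least $c$ under $R_v$. The predictor is *$(c,\varepsilon)$-hard* if the levels that are not $c$-hard have total weight at most $\varepsilon$.

**Theorem 4.4.** *Let the labels be binary and $c\in(0,1/2]$. If $p$ is $(c,\varepsilon)$-hard for $q=1$, then it is $(1/c,\varepsilon)$-decision OI and $(2/c,\varepsilon)$-hypothesis OI.*

*Proof.* At any point $x$, the real and simulated expected losses of an action differ by at most $\mathbf E[\,|y^*-p(x)|\mid x]$. On the levels that are not hard, take $h'=h$. These levels then contribute an additive error of at most $\varepsilon$ to each inequality.

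Now fix a hard level $v$. Let $\pi_y=\Pr[p(x)=v,\ y^*=y]$ and $\pi=\pi_0+\pi_1$. The two labels carry weights $\omega^+=(1-v)\pi_1$ and $\omega^-=v\pi_0$, which sum to $\omega_v$. Constants are halfspaces, so both weights are at least $c\,\omega_v$. Hence $0<v<1$, and
$$c\,\omega_v\le v\,\omega^++(1-v)\,\omega^-=v(1-v)\pi\le\omega_v. \tag{1}$$

*Decision OI.* By (1), $\pi_1\le\omega_v/(1-v)\le v\pi/c$. Likewise $\pi_0\le(1-v)\pi/c$. So the real loss on this level is at most $\pi\,\ell(v,k_\ell(v))/c$, which is $1/c$ times the simulated loss.

*Hypothesis OI.* All events below are intersected with $\{p=v\}$. Let $t$ be the smallest value of $h$ for which $\{y^*=1,\ h\le t\}$ has weight at least $c\,\omega_v/2$. It exists because $\omega^+\ge c\,\omega_v$. Then $\{y^*=1,\ h<t\}$ has weight less than $c\,\omega_v/2$. The halfspace $\{h\ge t\}$ errs on weight at least $c\,\omega_v$, so $\{y^*=0,\ h\ge t\}$ has weight at least $c\,\omega_v/2$. By (1),
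$$\Pr[y^*=1,\ h\le t]\ge\tfrac c2\,v\pi,\qquad \Pr[y^*=0,\ h\ge t]\ge\tfrac c2\,(1-v)\pi .$$
The loss is nonnegative and monotone, so the real loss of $h$ on this level is at least $\frac c2\,\pi\,\ell(v,t)$. Set $h'=t$ on this level. Its simulated loss is $\pi\,\ell(v,t)$.

Summing over the levels proves both claims. ∎

For real labels the comparison is direct.

**Lemma 4.5.** *If $p$ is $(c,\varepsilon)$-hard for the exponent $q$, then every index model $h$ satisfies $\mathbf E|y^*-p(x)|^q\le\frac1c\,\mathbf E|y^*-h(x)|^q+\varepsilon$.*

*Proof.* On a hard level $v$, the halfspace $\{h\ge v\}$ errs on weight at least $c\,\omega_v$. Where it errs, $v$ lies between $y^*$ and $h(x)$, so $|y^*-h(x)|\ge|y^*-v|$. Thus the loss of $h$ on this level is at least $c\,\omega_v$. Sum over the hard levels, and use $\sum_v\omega_v=\mathbf E|y^*-p(x)|^q$. ∎

## 5 Cores of Smooth Distributions

**Definition 5.1.** Let $\eta\in(0,1)$. A subspace $V\supseteq V_0$ is an *$\eta$-core* for $U$ if every affine $f$ with $\|f\|\le B$ and $\mathrm{dist}(\nabla f,V)=1$ has $\tau(f)>\eta$.

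### 5.1 From halfspaces to calibration and multiaccuracy

**Lemma 5.2 (Decomposition).** *Let $V$ be an $\eta$-core for $U$. Put $K=1+2/\eta$ and $c=\eta^2/(64(K+2)^2)$. Let $(x,s)$ have marginal $U$ and labels $s\in\{\pm1\}$, and suppose that some halfspace has error at most $c$. Then at least one of the following holds.*

1. *Some affine $f_V$ with $\nabla f_V\in V$ and $\|f_V\|\le B$ has $\mathbf E[s\cdot\mathrm{clip}_K(f_V(x))]\ge\eta/8$.*
2. *$\|\mathbf E[s\,x]\|\ge\eta/8$.*

*Proof.* Represent the halfspace by $f^*$ with $\|f^*\|\le B$ and $|f^*|\ge1$ on the cube. Let $\lambda=\mathrm{dist}(\nabla f^*,V)$ and $f=f^*/\max(\lambda,1)$. If $\lambda\le1$ then $\tau(f)=1$. Otherwise the core property applies to $f$. In both cases $\tau(f)>\eta$.

Write $f=f_V+u\cdot x$, where $\nabla f_V\in V$ and $u\perp V$. Then $\|f_V\|\le B$, $\|u\|\le1$ and $\|u\cdot x\|_2\le2$. Define the test $T=\mathrm{clip}_K(f_V)+u\cdot x$. We claim that, pointwise,
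$$\mathrm{sign}(f)\,T\ge\min(|f|,1)-\big(|u\cdot x|-(K-1)\big)_+ .$$
If $|f_V|\le K$, then $T=f$ and the claim holds. Suppose $f_V>K$. If $f>0$, then $T\ge K-|u\cdot x|$, which gives the claim. If $f<0$, then $T<f$, so $-T>|f|$. The case $f_V<-K$ is symmetric.

Taking expectations gives $\mathbf E[\mathrm{sign}(f)\,T]\ge\eta-1/(K-1)=\eta/2$. Since $\|T\|_2\le K+2$, Cauchy–Schwarz gives
$$\mathbf E[s\,T]\ge\eta/2-2\sqrt c\,(K+2)=\eta/4 .$$
One of the two terms of $T$ contributes at least $\eta/8$. ∎

### 5.2 Few independent functions can be nearly zero

**Lemma 5.3.** *There is an absolute constant $\theta>0$ with the following property. Let $f_1,\dots,f_n$ be affine functions with $\tau(f_j)\le\theta$. If each gradient is at distance at least $1$ from the span of the others, then $n=O(L)$.*

*Proof.* Choose $\theta<1/64$ so small that the binary entropy of $2\theta$, in nats, is at most $c_0/4$.

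Write $f_j=w_j\cdot x+b_j$, and let $Y$ be the span of the $w_j$. Let $w_1^*,\dots,w_n^*\in Y$ be the dual basis, and let $A$ be the matrix with these columns. The length of $w_j^*$ is the reciprocal of the distance from $w_j$ to the span of the others. Hence $\|A\|_F^2\le n$. With $\mathbf f(x)=(f_j(x))_j$ and $b=(b_j)_j$, we have
$$\Pi_Yx+Ab=A\,\mathbf f(x). \tag{2}$$

Let $E\subseteq Y$ be spanned by the left singular vectors of $A$ with singular value at most $2$. Then $\dim E\ge3n/4$. For $S\subseteq[n]$ with $|S|\le2\theta n$, let $E_S$ be the subspace of $E$ orthogonal to $\{w_j^*:j\in S\}$. Then $\dim E_S\ge n/2$.

By Markov's inequality, $\sum_j\min(|f_j(x)|,1)\le2\theta n$ with $U$-probability at least $1/2$. For such an $x$, let $S=\{j:|f_j(x)|>1\}$. Then $|S|\le2\theta n$ and $\sum_{j\notin S}f_j(x)^2\le2\theta n$. Projecting (2) onto $E_S$ removes the columns in $S$, so
$$\|\Pi_{E_S}x+\Pi_{E_S}Ab\|\le2\sqrt{2\theta n}<\tfrac12\sqrt{\dim E_S}.$$
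For each fixed $S$, Fact 3.1 bounds the $\nu$-probability of this event by $2e^{-c_0n/2}$. There are at most $e^{c_0n/4}$ choices of $S$. By smoothness, $1/2\le2e^{L}e^{-c_0n/4}$, so $n\le4(L+\ln4)/c_0$. ∎

## 6 Efficient Algorithms

### 6.1 Locating directions by predicting noise

**Lemma 6.1.** *Fix a constant $\xi\in(0,1/64]$. Let $a(x)$ be a given polynomial-time function whose values lie in a fixed finite set of $N$ reals. One can efficiently find a subspace $E$ of dimension $O(L)$ such that every unit vector $u$ with*
$$\|a+u\cdot x\|_1\le\xi,\qquad\|a+u\cdot x\|_2\le5 \tag{3}$$
*satisfies $\mathrm{dist}(u,E)\le160\,\xi^{1/5}$.*

*Proof.* **Step 1: reduction to dimension $O(L^4)$.** Let $\Sigma=\mathbf E_U[xx^\top]$ and $\mu=\mathbf E_U[a(x)\,x]$. Let $\Gamma$ be the $d\times d^3$ matrix whose $(i,jkl)$ entry is $\mathbf E_U[x_ix_jx_kx_l]$ when the four indices are distinct, and $0$ otherwise. Lemma 3.2(2) gives $\|\Sigma-I\|_F^2=O(L^2)$ and $\|\Gamma\|_F^2=O(L^4)$.

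Compute empirical estimates $\hat\Sigma,\hat\mu,\hat\Gamma$ with Frobenius error at most $\xi$. Let $W$ be the span of:

- the vector $\hat\mu$;
- the eigenvectors of $\hat\Sigma-I$ whose eigenvalues exceed $\xi$ in absolute value;
- the left singular vectors of $\hat\Gamma$ whose singular values exceed $1$.

Then $\dim W=O(L^4)$, and every unit vector $v\perp W$ satisfies
$$|\mu\cdot v|\le\xi,\qquad\|(\Sigma-I)v\|\le2\xi,\qquad\|\Gamma^\top v\|\le2. \tag{4}$$

For such a $v$, let $v^3=(v_i^3)_i$. Newton's identities, applied to the numbers $v_ix_i$, give
$$(v\cdot x)^4=\sum_{i,j,k,l\text{ distinct}}v_iv_jv_kv_l\,x_ix_jx_kx_l+6(v\cdot x)^2-8(v\cdot x)(v^3\cdot x)+6\sum_iv_i^4-3 .$$
By (4), $\|\Sigma v\|\le2$. Taking expectations term by term, $\mathbf E_U(v\cdot x)^4\le2+12+16+6-3=33$. Hence $\|v\cdot x\|_4\le3$ and $\|v\cdot x\|_2\le2$.

Let $u$ satisfy (3), and put $F=a+u\cdot x$. Write $u=u_W+u'$ with $u_W\in W$ and $u'\perp W$. By (4),
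$$\mathbf E_U[F\cdot(u'\cdot x)]=\mu\cdot u'+u^\top\Sigma u'\ge\|u'\|^2-3\xi\|u'\| .$$
By Hölder's inequality, the left side is at most $3\|u'\|\,\|F\|_{4/3}$. Also $\|F\|_{4/3}\le(\|F\|_1\|F\|_2)^{1/2}\le\sqrt{5\xi}$. Writing $F_W=a+u_W\cdot x$, we conclude that
$$\|u'\|\le10\sqrt\xi,\qquad\|F_W\|_1\le\xi+2\|u'\|\le21\sqrt\xi. \tag{5}$$

**Step 2: the regression.** Draw $x\sim U$ and $\zeta\sim\nu$ independently, and put $z=x+\zeta$. Expectations and function norms now refer to this pair. Lemma 3.2(1) and Khintchine's inequality give
$$\|v\cdot z\|_r\le4\sqrt{r+L}\qquad\text{for }\|v\|\le1,\ r\ge1. \tag{6}$$
Set
$$D=1+\dim W,\qquad m=\big\lceil1000\sqrt L+\log_2(1/\xi)\big\rceil,\qquad J=\xi^{-1/10},\qquad\rho=\frac{\xi}{9NJ^2D^m}.$$

Fix orthonormal coordinates on $W$. Let the feature vector $\phi$ list all products of an indicator $\mathbf 1\{a(x)=a_0\}$ and a monomial of degree less than $m$ in the coordinates of $\Pi_Wz$. It has at most $ND^m=e^{O(L)}$ entries, because $m\ln D=O(\sqrt L\,\ln(2L))$.

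Define a positive semidefinite $d\times d$ matrix $Q$ by
$$v^\top Qv=\min_b\Big\{\mathbf E(v\cdot\zeta-b\cdot\phi)^2+\rho\|b\|^2\Big\}.$$
Explicitly, $Q=I-M^\top(G+\rho I)^{-1}M$, where $G=\mathbf E[\phi\phi^\top]$ and $M=\mathbf E[\phi\,\zeta^\top]$.

By (6) and Hölder's inequality, each entry of $G$ and $M$ is the mean of a variable with second moment at most $(16(4m+L))^{2m}=e^{O(L)}$. Median-of-means therefore estimates all entries efficiently to any accuracy $1/\mathrm{poly}(d,e^L)$. Since $1/\rho=e^{O(L)}$, we obtain a symmetric $\hat Q$ within $\xi$ of $Q$ in operator norm.

Output the span $E$ of the eigenvectors of $\hat Q$ with eigenvalue at most $1/64$.

**Step 3: $u$ is close to $E$.** We predict $u\cdot\zeta$ by
$$Z=J\sin\!\Big(\frac{a(x)+u_W\cdot z}{J}\Big)=J\sin\!\Big(\frac{F_W(x)+u_W\cdot\zeta}{J}\Big).$$
Pointwise,
$$|Z-u\cdot\zeta|\le\min(|F_W|,2J)+\frac{|u_W\cdot\zeta|^3}{6J^2}+|u'\cdot\zeta| .$$
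We have $\min(|F_W|,2J)^2\le2J|F_W|$ and $\mathbf E(u_W\cdot\zeta)^6\le15$. With (5), this gives
$$\|Z-u\cdot\zeta\|_2\le\big(42J\sqrt\xi\big)^{1/2}+J^{-2}+10\sqrt\xi\le18\,\xi^{1/5}.$$

For each value $a_0$, replace $t\mapsto J\sin((a_0+t)/J)$ by its Taylor polynomial of degree $m-1$ at $0$, and substitute $t=u_W\cdot z$. The result has the form $b\cdot\phi$. The remainder is at most $|t|^m/m!$, so (6) gives
$$\|Z-b\cdot\phi\|_2\le\Big(\frac{11\sqrt{2m+L}}{m}\Big)^m\le2^{-m}\le\xi .$$
For each $a_0$, the coefficients have $\ell_1$ norm at most $J\sum_{j<m}D^{j/2}/j!\le3JD^{m/2}$. Hence $\rho\|b\|^2\le\xi$, and
$$u^\top Qu\le(19\,\xi^{1/5})^2+\xi .$$
Since $\hat Q\succeq-\xi I$, we also have $u^\top\hat Qu\ge\mathrm{dist}(u,E)^2/64-\xi$. Therefore $\mathrm{dist}(u,E)^2\le64\,(361\,\xi^{2/5}+3\xi)\le160^2\,\xi^{2/5}$.

**Step 4: $E$ has dimension $O(L)$.** Let $k=\dim E$. Every unit vector $v\in E$ has $v^\top Qv\le1/32$. Applying this to an orthonormal basis gives an $E$-valued function $P$ with
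$$\mathbf E\,\|\Pi_E\zeta-P(a(x),z)\|^2\le k/32 .$$
By Markov's inequality, the error is less than $\sqrt k/4$ with probability at least $1/2$. So, for some fixed $a_0$, the event
$$\mathcal A=\big\{\|\Pi_E\zeta-P(a_0,z)\|<\sqrt k/4\big\}$$
has probability at least $1/(2N)$ under $U\times\nu$. By smoothness, it has probability at least $e^{-L}/(2N)$ under $\nu\times\nu$.

Now work under $\nu\times\nu$. Let $\zeta'$ be a copy of $\zeta$ that is conditionally independent of it given $z$. If $z_i\ne0$, then $\zeta_i$ is determined. If $z_i=0$, then $\zeta_i$ is uniform. So $\zeta-\zeta'$ has independent coordinates, equal to $2$ and $-2$ with probability $1/8$ each and to $0$ otherwise. They have mean $0$ and variance $1$.

By Jensen's inequality, the triangle inequality and Fact 3.1,
$$\Pr[\mathcal A]^2\le\mathbf E\big[\Pr[\mathcal A\mid z]^2\big]\le\Pr\big[\|\Pi_E(\zeta-\zeta')\|<\sqrt k/2\big]\le2e^{-c_0k}.$$
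Comparing the two bounds on $\Pr[\mathcal A]$ gives $k=O(L+\ln N)=O(L)$. ∎

### 6.2 Computing a core

Let $\theta$ be the constant from Lemma 5.3.

**Lemma 6.2.** *There are an absolute constant $\eta>0$ and an efficient algorithm that, given $V\supseteq V_0$ of dimension $O(L)$, does one of the following.*

1. *It correctly reports that $V$ is an $\eta$-core.*
2. *It returns an affine $\hat f$ with $\tau(\hat f)\le\theta$ and $\mathrm{dist}(\nabla\hat f,V)\ge2$. The coefficients of $\hat f$ have $\mathrm{poly}(d)$ bits, independently of $V$.*

*Proof.* Put $K=\eta^{-1/2}$, $\beta=\sqrt\eta$ and $\xi=4\sqrt\eta$. Compute the list from Lemma 3.3. For each $f'$ in the list, proceed as follows.

- Apply Lemma 6.1 to $a=\psi(f')$ to obtain a subspace $E$.
- Build a $\xi$-net of the unit ball of $E$ from a scaled integer lattice. It has $O(1/\xi)^{\dim E}=e^{O(L)}$ points.
- For each net point, let $\hat u$ be its projection onto $V^\perp$. Form a candidate by rounding the coefficients of $5(f'+\hat u\cdot x)$ to multiples of $\theta/(4(d+1))$.

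Estimate $\tau$ of every candidate to within $\theta/4$. Return a candidate whose estimate is at most $3\theta/4$ and whose gradient is at distance at least $2$ from $V$. If there is none, report that $V$ is a core. Any returned function meets the specification.

Suppose that $V$ is not an $\eta$-core. Then there is $f=f_V+u\cdot x$ with $\tau(f)\le\eta$, where $\nabla f_V\in V$, $\|f_V\|\le B$, and $u\perp V$ is a unit vector. Comparing $\mathrm{clip}_K(f_V)$ with $\mathrm{clip}_K(-u\cdot x)$ gives
$$|\mathrm{clip}_K(f_V)+u\cdot x|\le2K\min(|f|,1)+(|u\cdot x|-K)_+ .$$
Recall that $\|u\cdot x\|_2\le2$. So the right side has $L_1$ norm at most $2K\eta+1/K=3\sqrt\eta$, and $L_2$ norm at most $2K\sqrt\eta+2=4$.

Take $f'$ in the list such that $a=\psi(f')$ satisfies $\|a-\mathrm{clip}_K(f_V)\|_2\le\beta$. Then (3) holds for $a$ and $u$. Projection onto $V^\perp$ fixes $u$, so some $\hat u$ has $\|\hat u-u\|\le161\,\xi^{1/5}$.

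We have $\|a\|_2\le7$, and $|f'|>K$ implies $|a|\ge K/2$. By Markov's inequality, $\tau(f'-a)\le\beta+196\,\eta$. Since $\hat u-u\perp V_0$,
$$\tau(f'+\hat u\cdot x)\le\tau(f'-a)+\|a+u\cdot x\|_1+2\|\hat u-u\|\le\beta+196\,\eta+\xi+322\,\xi^{1/5}.$$
Fix $\eta$ so small that the right side is at most $\theta/20$. This also ensures $\xi\le1/64$ and $\|\hat u\|\ge1/2$.

Then $5(f'+\hat u\cdot x)$ has $\tau\le\theta/4$, and its gradient is at distance at least $5/2$ from $V$. After rounding, it has $\tau\le\theta/2$ and distance at least $2$. So some candidate is accepted. ∎

**Theorem 6.3.** *For the constant $\eta$ of Lemma 6.2, one can efficiently compute an $\eta$-core of dimension $O(L)$.*

*Proof.* Maintain a list of affine functions, initially empty. Repeat these steps.

1. Let $V$ be the span of $V_0$ and the gradients in the list, and run Lemma 6.2. If it reports a core, output $V$.
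2. Otherwise, append $\hat f$ to the list.
3. While some gradient in the list is at distance less than $1$ from the span of the others, delete its function.

Every function in the list has $\tau\le\theta$. By Lemma 5.3, the list has length $O(L)$ after step 3. So $\dim V=O(L)$ in every call.

Consider the volume of the parallelepiped spanned by the gradients, measured in its own dimension. It is $1$ for the empty list. Step 2 multiplies it by at least $2$. A deletion divides it by a number less than $1$. After step 3 it is at most $2^{L\cdot\mathrm{poly}(d)}$, because each gradient has length at most $2^{\mathrm{poly}(d)}$. Hence there are at most $L\cdot\mathrm{poly}(d)$ rounds. ∎

### 6.3 The weak learner

**Theorem 6.4.** *There are absolute constants $c,\gamma_0>0$ and an efficient algorithm $\mathsf{WL}$ with the following guarantee. It receives samples $(x,s)$ with an $e^L$-smooth marginal and $s\in\{\pm1\}$. It returns either $\bot$ or a halfspace $g$ with $\mathbf E[s\,g(x)]\ge\gamma:=\gamma_0/\sqrt d$. If some halfspace has error at most $c$, it does not return $\bot$.*

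*Proof.* Compute an $\eta$-core $V$ by Theorem 6.3. Take $K$ and $c$ from Lemma 5.2, and put $\gamma_0=\eta/(48K)$. Apply Lemma 3.3 to $V$ with this $K$ and with $\beta=\eta/16$.

The candidates are the functions $\pm x_i$ and the functions $\mathrm{sign}(\psi(f')-t)$, for $f'$ in the list and $t\in[-K,K]$. Since $\psi$ is a monotone step function, each $f'$ contributes $O(1)$ candidates, all of them halfspaces. Estimate every correlation to within $\gamma$. Return a candidate whose estimate is at least $2\gamma$, or $\bot$ if there is none.

Suppose some halfspace has error at most $c$. In the first case of Lemma 5.2, some $f'$ has $\mathbf E[s\,\psi(f')]\ge\eta/16$. The function $\psi(f')/K$ is the average of $\mathrm{sign}(\psi(f')-t)$ over uniform $t\in[-K,K]$. So some candidate has correlation at least $\eta/(16K)\ge3\gamma$. In the second case, some $\pm x_i$ has correlation at least $\eta/(8\sqrt d)\ge3\gamma$. ∎

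### 6.4 Making the level sets hard

Given $\varepsilon\in(0,1)$, $\kappa$ and $q$, set
$$\alpha=\varepsilon/6,\qquad\Delta=1/\lceil4/(\alpha\gamma)\rceil,\qquad L=\lceil\ln(\kappa/(\alpha\Delta))\rceil .$$
The predictor takes values in the grid $\{0,\Delta,2\Delta,\dots,1\}$. Write $\pi_v=\Pr[p(x)=v]$.

**Algorithm.** Start with $p\equiv0$ and repeat these steps.

1. Estimate $\omega_v$ and $\pi_v$ for every grid value $v$. Mark levels as *active* so that every level with $\omega_v\ge2\alpha(\pi_v+\Delta)$ is active, and every active level has $\omega_v\ge\alpha(\pi_v+\Delta)$.
2. Run $\mathsf{WL}$ on $R_v$ for each active level. If every call returns $\bot$, output $p$.
3. Otherwise, choose one level $v$ whose call returned a halfspace $g$. On $\{p=v\}$, replace $p(x)$ by $v+\Delta g(x)$, truncated to $[0,1]$.

**Theorem 6.5.** *If the marginal is $\kappa$-smooth, then with probability $1-\delta$ the algorithm outputs a $(c,\varepsilon)$-hard predictor in time $\mathrm{poly}(d,\kappa,1/\varepsilon,\log(1/\delta))$.*

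*Proof.* An active level has $\omega_v\ge\alpha\Delta$. We can therefore sample from $R_v$ by rejection, and its marginal is $e^L$-smooth. Since $e^L=\mathrm{poly}(d,\kappa,1/\varepsilon)$, each round takes polynomial time. The predictor is evaluated by replaying the updates.

At termination, every active level is $c$-hard by Theorem 6.4. The other levels have total weight at most $\sum_v2\alpha(\pi_v+\Delta)\le6\alpha=\varepsilon$.

To bound the number of rounds, let $\varphi(t)=|t|^{q+1}/(q+1)$, and use the potential $\mathbf E\,\varphi(y^*-p(x))\in[0,1]$. We have $\varphi'(t)=\mathrm{sign}(t)|t|^q$, and $\varphi''\le4$ on $[-2,2]$. Truncating to $[0,1]$ cannot increase the potential. So an update decreases it by at least
$$\Delta\,\omega_v\,\mathbf E_{R_v}[s\,g(x)]-2\Delta^2\pi_v\ \ge\ \Delta\gamma\alpha(\pi_v+\Delta)-2\Delta^2\pi_v\ \ge\ 4\Delta^3 ,$$
where the last step uses $\gamma\alpha\ge4\Delta$. Hence there are at most $1/(4\Delta^3)$ updates. ∎

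**Proof of Theorems 1, 2 and 3.** Take $C=2/c^2$. Theorem 3 follows from Theorem 6.5 and Lemma 4.5.

For Theorem 2, run the algorithm with $q=1$ and accuracy $\varepsilon/(1+1/c)$. Then apply Theorem 4.4 and Lemma 4.2.

Theorem 1 is the case $\mathcal T=\{0,1\}$ and $\ell(y,t)=\mathbf 1\{y\ne t\}$. The index models are then exactly the halfspaces, and the classifier is $\mathbf 1\{p(x)\ge1/2\}$. ∎

## References

- [ABL17] P. Awasthi, M.-F. Balcan, P. Long. The power of localization for efficiently learning linear separators with noise. *JACM*, 2017.
- [AK08] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
- [BFKV98] A. Blum, A. Frieze, R. Kannan, S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 1998.
- [CDV24] S. Casacuberta, C. Dwork, S. Vadhan. Complexity-theoretic implications of multicalibration. *STOC*, 2024.
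- [CGKR25] S. Casacuberta, P. Gopalan, V. Kanade, O. Reingold. How global calibration strengthens multiaccuracy. *FOCS*, 2025.
- [Cha02] M.-C. Chang. A polynomial bound in Freiman's theorem. *Duke Math. J.*, 2002.
- [CKSV25] G. Chandrasekaran, A. Klivans, K. Stavropoulos, A. Vasilyan. A fully polynomial-time algorithm for robustly learning halfspaces over the hypercube. arXiv:2511.07244.
- [DDFS14] A. De, I. Diakonikolas, V. Feldman, R. Servedio. Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces. *JACM*, 2014.
- [DGJ+10] I. Diakonikolas, P. Gopalan, R. Jaiswal, R. Servedio, E. Viola. Bounded independence fools halfspaces. *SICOMP*, 2010.
- [DKK+21] I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Agnostic proper learning of halfspaces under Gaussian marginals. *COLT*, 2021.
- [DKM26] I. Diakonikolas, D. Kane, M. Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961.
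- [DKR+21] C. Dwork, M. Kim, O. Reingold, G. Rothblum, G. Yona. Outcome indistinguishability. *STOC*, 2021.
- [DKS18] I. Diakonikolas, D. Kane, A. Stewart. Learning geometric concepts with nasty noise. *STOC*, 2018.
- [DKT21] I. Diakonikolas, D. Kane, C. Tzamos. Forster decomposition and learning halfspaces with noise. *NeurIPS*, 2021.
- [GGKS23] A. Gollakota, P. Gopalan, A. Klivans, K. Stavropoulos. Agnostically learning single-index models using omnipredictors. *NeurIPS*, 2023.
- [GHK+23] P. Gopalan, L. Hu, M. Kim, O. Reingold, U. Wieder. Loss minimization through the lens of outcome indistinguishability. *ITCS*, 2023.
- [GKR+22] P. Gopalan, A. Kalai, O. Reingold, V. Sharan, U. Wieder. Omnipredictors. *ITCS*, 2022.
- [HKRR18] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*, 2018.
- [HW87] D. Haussler, E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.
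- [Imp95] R. Impagliazzo. Hard-core distributions for somewhat hard problems. *FOCS*, 1995.
- [KKMS08] A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. *SICOMP*, 2008.
- [MTT61] S. Muroga, I. Toda, S. Takasu. Theory of majority decision elements. *J. Franklin Inst.*, 1961.
- [NR23] G. Noarov, A. Roth. The statistical scope of multicalibration. *ICML*, 2023.
- [O'D14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- [Odl88] A. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *JCTA*, 1988.
- [OS11] R. O'Donnell, R. Servedio. The Chow parameters problem. *SICOMP*, 2011.
- [RV13] M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.*, 2013.
- [Ser03] R. Servedio. Smooth boosting and learning with malicious noise. *JMLR*, 2003.
- [Vin11] P. Vincent. A connection between score matching and denoising autoencoders. *Neural Computation*, 2011.
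- [WZDD25] P. Wang, N. Zarifis, I. Diakonikolas, J. Diakonikolas. Robustly learning monotone single-index models. arXiv:2508.04670.
- [ZCL+22] O. Zahm, T. Cui, K. Law, A. Spantini, Y. Marzouk. Certified dimension reduction in nonlinear Bayesian inverse problems. *Math. Comp.*, 2022.
- [Zhe26] Z. Zheng. Proper agnostic learning of affine halfspaces under log-concave marginals. arXiv:2611.04344.

## Appendix A. Additional Proofs

**Proof of Lemma 3.2.** (1) Put $r'=r+L\ge2$. Smoothness gives
$$\|P\|_r\le\|P\|_{r'}\le e^{L/r'}\big(\mathbf E_\nu|P|^{r'}\big)^{1/r'}.$$
Hypercontractivity [O'D14, Theorem 9.21] states that $(\mathbf E_\nu|P|^{r'})^{1/r'}\le(r'-1)^{k/2}(\mathbf E_\nu P^2)^{1/2}$. The claim follows.

(2) Let $b_S=\mathbf E_U\prod_{i\in S}x_i$ and $P=\sum_{|S|=k}b_S\prod_{i\in S}x_i$. Then $\mathbf E_UP=\mathbf E_\nu P^2=\sum_Sb_S^2$. Apply part (1) with $r=1$.

(3) Estimate $\Sigma=\mathbf E_U[xx^\top]$ to within $1/2$ in operator norm. Let $V_0$ be spanned by the eigenvectors of the estimate with eigenvalue greater than $3$. For $u\perp V_0$ we have $u^\top\Sigma u\le3.5\|u\|^2$, as required.

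Let $k=\dim V_0$. Then $\mathbf E_U\|\Pi_{V_0}x\|^2\ge2k$. By Fact 3.1 and smoothness,
$$\Pr_U\big[\|\Pi_{V_0}x\|>\sqrt k+t\big]\le\min\big(1,\,2e^{L-c_0t^2}\big).$$
Integrating gives $(\mathbf E_U\|\Pi_{V_0}x\|^2)^{1/2}\le\sqrt k+O(\sqrt L)$. Hence $k=O(L)$. ∎

**Proof of Lemma 3.3.** Take a grid on $[-K,K]$ that contains both endpoints and has mesh at most $\beta/2$. Let $\psi$ clip its argument and round down to the grid. Its level sets are intervals.

Consider the sets $\{x:\psi(f(x))\ne\psi(f'(x))\}$, for affine $f,f'$ with gradients in $V$. Each is a fixed Boolean combination of $O(1)$ halfspaces in $\Pi_Vx$. The family therefore has VC dimension $O(L)$. By the ε-net theorem [HW87], a sample of $O(L)$ points from $U$ has the following property with probability at least $1/2$: it meets every set in the family whose mass exceeds $(\beta/4K)^2$.

Enumerate the $e^{O(L)}$ assignments of grid values to the sample points. For each, use linear programming to look for an affine $f'$, with gradient in $V$ and coefficients in $[-B,B]$, such that $\psi(f')$ matches the assignment. Strict inequalities are handled by maximizing a common slack. List one solution for each feasible assignment.

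Any $f$ as in the statement makes its own assignment feasible. For the corresponding $f'$, the functions $\psi(f)$ and $\psi(f')$ agree on the sample. If the sample has the property above, they differ on mass at most $(\beta/4K)^2$. Then $\|\psi(f')-\psi(f)\|_2\le\beta/2$, and so $\|\psi(f')-\mathrm{clip}_K(f)\|_2\le\beta$.

Repeat with $O(\log(1/\delta))$ independent samples and take the union of the lists. ∎
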